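\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\rel}{\mathrm{REL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On the Optimal Prophet Inequality for\\ Non-Monotone Submodular Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
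In the submodular prophet inequality of Rubinstein and Singla, independent
random elements are revealed one at a time. An online algorithm selects some of
them, subject to a matroid constraint, to maximize a non-negative submodular
function. The best competitive ratio in the literature is about $1/20$, whereas
additive objectives admit $1/2$.

We show that the optimal ratio is at least $8/25=0.32$ and strictly less than
$1/3$. It is exactly $1/3$ for sums of a monotone submodular function and a
directed cut function, a class that includes all quadratic objectives. The main
ingredient is an online contention resolution scheme for arbitrary matroids
whose output is, for every submodular function, at least as valuable as an
independent sample with marginals $x/2$. In random order the same holds with
marginals $(1-1/e)x$, and both factors are optimal. Our guarantees hold against
an adversary who adapts the arrival order to everything revealed so far. For a
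fixed unknown order, the ratio $8/25-\eps$ is attained in polynomial time.
\end{abstract}

\section{Introduction}\label{sec:intro}

A prophet inequality compares an online algorithm, which sees independent
random variables one by one and accepts or rejects each on the spot, with a
prophet who sees all of them in advance. If one variable may be accepted, the
algorithm can secure half of the prophet's expected value and no more
\cite{KS}. Kleinberg and Weinberg \cite{KW} proved that the answer is still
$1/2$ when the accepted variables must be independent in a matroid and their
values add up. This paper asks what happens to that constant when values
interact.

\medskip\noindent{\bf Combinatorial Prophet Inequalities:}
Rubinstein and Singla \cite{RS} introduced the Submodular Prophet Inequality
(SPI) problem. There are $n$ days, and day $i$ reveals an element $X_i$ drawn
independently from a known distribution on a finite set $\cU_i$. The accepted
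days must be independent in a matroid. The reward is $f(S)$, where $S$ is the
set of accepted elements and $f$ is a non-negative submodular function on the
disjoint union $\cU$ of the $\cU_i$. The function need not be monotone, so one
accepted element may destroy the value of another. An algorithm is
$\alpha$-competitive if its expected reward is at least $\alpha$ times that of
the prophet.

Rubinstein and Singla showed that a constant ratio is possible, and Lucier
\cite{Lucier} asked for better constants. Chekuri and Livanos \cite{CL} gave a
general framework and the ratio $1/30$, which Qiu and Singla \cite{QS} improved
to about $1/20$ (see, however, Remark~\ref{rem:reduction}). To our knowledge,
the only published upper bound for algorithms of unlimited computational power
is the classical $1/2$.

\medskip\noindent{\bf Motivation and technical challenges:}
Our aim is to locate the optimal ratio. The works above compute a fractional
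solution, compare it with the prophet through a correlation gap, and round it
with an Online Contention Resolution Scheme (OCRS) \cite{FSZ}. Offline, matroid
rounding loses nothing for any submodular function \cite{CCPV,CVZ}. Online, the
analyses pay separately for scaling the solution, for resolving contention, and
for non-monotonicity, and these losses multiply. The optimal OCRS of Lee and
Singla \cite{LS} does not remove them, because it controls only the probability
of selecting each single element. A submodular objective also depends on which
elements are selected together.

\subsection{Our contributions}

\paragraph{Submodular Prophet Inequality:}
We determine the optimal ratio to within four percent.

\begin{theorem}\label{thm:main}
The SPI problem has an $8/25$-competitive algorithm for every matroid and every
non-negative submodular function. There is an instance with a partition matroid
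on which the best competitive ratio is strictly less than $1/3$.
\end{theorem}

A \emph{directed cut function} has the form
$S\mapsto\sum_{e\in S,\,e'\notin S}w_{ee'}$ with $w\ge 0$. When all
non-monotonicity comes from such a term, we obtain the exact answer.

\begin{theorem}\label{thm:cut}
For sums of a monotone submodular function and a directed cut function, the
optimal competitive ratio over all matroids is exactly $1/3$. The same holds
for the subclass of non-negative submodular functions that are polynomials of
degree at most two.
\end{theorem}

Our algorithms work against an \emph{adaptive} adversary, who picks the next
day after seeing all earlier realizations and decisions. The bounds of
\cite{CL,QS} are for the stronger \emph{almighty} adversary, who also sees the
future, and our algorithms do not cover that case. Our upper bounds hold even
for a fixed order known to the algorithm, and with unlimited computation. For a
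fixed unknown order, we attain $8/25-\eps$ in polynomial time
(Theorem~\ref{thm:efficient}).

\paragraph{Online rounding:}
Both theorems rest on an online counterpart of pipage and swap rounding. It
attains the optimal selection probabilities and loses nothing further.

\begin{theorem}\label{thm:ocrs}
For every matroid on $[n]$ and every point $x$ of its polytope, there is an
OCRS whose output $A$ satisfies, against any adaptive adversary,
\[
  \E[g(A)]\ \ge\ G(x/2)
\]
for every submodular $g:2^{[n]}\to\R$, where $G$ is the multilinear extension
of $g$. For uniformly random arrival order there is a scheme with
$\E[g(A)]\ge G((1-1/e)x)$.
\end{theorem}

The schemes do not depend on $g$, which may be non-monotone or negative.
Neither factor can be increased, even for additive functions and rank one (see
\cite{LS}).

Theorem~\ref{thm:ocrs} also gives the ratio $1-e^{-1/2}>0.39$ for monotone
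functions, so non-monotone SPI is strictly harder than monotone SPI. Its second
part applies to the random-order version of the problem, the Submodular Prophet
Secretary (SPS) problem proposed in \cite{CL}. Table~\ref{tab:results} lists
the resulting bounds.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|c|c|}
\hline
Order & Objective & Competitive ratio & Upper bound\\
\hline\hline
Adversarial & General & $8/25$ & $<1/3$\\
\hline
Adversarial & Monotone plus directed cut & $1/3$ & $1/3$\\
\hline
Random & General & $0.364$ & --\\
\hline
Random & Monotone & $1-e^{-(1-1/e)}$ & tight against the relaxation\\
\hline
\end{tabular}
\caption{Our bounds for arbitrary matroids. The relaxation is defined in
Section~\ref{sec:relax}.}
\label{tab:results}
\end{table}

\subsection{Brief overview of technical ideas}

\emph{Rounding:}
We first design the distribution of the output and then realize it online. Draw
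a weight vector $\xi\in\R^n$ with density proportional to
$\exp(\ip{\xi}{x}-\max_I\xi(I))$, where $I$ ranges over independent sets, and
let $B$ be the independent set of maximum weight. Whatever the other weights
are, day $i$ belongs to $B$ with probability exactly $x_i$, and its entry
displaces at most one other day. These two facts imply that $B$ is at least as
valuable as an independent sample. They also imply that a random half of $B$
can be produced online.

\smallskip\noindent\emph{Correlation gap:}
It remains to find a point below $x/2$ whose multilinear value is comparable to
the best correlated distribution with marginals $x$. The point with coordinates
$x_e/(2+x_e)$ achieves an $8/25$ fraction. The proof is a double greedy
argument \cite{BFNS} that visits the elements in increasing order of
$x_e(1-x_e)$.

\smallskip\noindent\emph{Upper bounds:}
The classical example for $1/2$ has a sure reward followed by a rare large one.
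We put a third reward in front of them, spread over many elements, so that
collecting a fraction of it destroys the same fraction of the other two. The
prophet knows which few elements do the damage and collects almost all of the
three rewards. The algorithm collects one.

\subsection{Other related work}

Aminian, Niazadeh and Nuti \cite{ANN} introduced stationary OCRSs, whose output
distribution does not depend on the order. They obtained selection probability
$x_i/2$ for weakly Rayleigh matroids. We follow their approach of bounding the
conditional probabilities of a target distribution, and our efficient
implementation is a version of their simulate-then-replace rule. Abdi et al.\
\cite{rankone} output a random half of a greedy basis in their single-sample
prophet inequality for additive values. Our weights are artificial and
correlated, which lets us prescribe the marginals. The distribution of $B$ is
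known in geometry as the generalized Wachspress coordinates of $x$ \cite{JSWD},
and densities of the same form appear in \cite{HT}. The inequality in
Theorem~\ref{thm:ocrs} is called submodular dominance by Qiu and Singla
\cite{QS}, and Lemma~\ref{lem:dominance} uses their argument for deriving it
from negative dependence.

Our correlation gap, Lemma~\ref{lem:gap}, has a scaling parameter $b$. For
$b=1$, the constant $4/9$ is due to Aggarwal and Lu \cite{AL}, as is the method
of combining a coordinatewise map with online gradient ascent. Aggarwal and Du
\cite{AD} improved that constant to $2\sqrt3-3$. We need $b<1$ and give a short
direct proof.

For the matroid secretary problem, where the order is random and no
distributions are given, Abdi et al.\ \cite{subsec} obtain $1/e$ for monotone
and $0.281$ for general submodular functions. They also use directed cuts to
separate the two cases, and Appendix~\ref{app:sps} borrows their attenuation
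rule. For additive values, $1/2$ is now known even against the almighty
adversary \cite{almighty}.

\paragraph{Organization:}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:spi} gives the
relaxation and the fractional solution, and Section~\ref{sec:rounding} rounds
it. Section~\ref{sec:upper} proves the upper bounds, and
Section~\ref{sec:conclusion} lists open questions. The appendices contain the
correlation gap proofs, the polynomial-time implementation, and the
random-order results.

\section{Preliminaries}\label{sec:prelim}

For a set function $f$, write $f(e\mid S)=f(S+e)-f(S)$ and $f(e)=f(\{e\})$. The
function is \emph{submodular} if $f(e\mid S)\ge f(e\mid T)$ whenever
$S\subseteq T$ and $e\notin T$. As in \cite{CL}, objectives are non-negative
and satisfy $f(\emptyset)=0$. For a vector $x$, write $x(S)=\sum_{e\in S}x_e$.
For a set $S$, let $S(\theta)$ be the random subset that keeps each member
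independently with probability $\theta$.

\begin{definition}[Continuous extensions]
Let $R\sim x$ contain each $e$ independently with probability $x_e$. The
\emph{multilinear extension} of $f$ is $F(x)=\E_{R\sim x}[f(R)]$. The
\emph{concave closure} $f^+(x)$ is the maximum of $\E[f(O)]$ over all random
sets $O$ with marginals $x$.
\end{definition}

Throughout, $\cM=([n],\cI)$ is a matroid and $\cP$ is the convex hull of the
indicator vectors of its independent sets. We delete all loops, so $\cP$ has
non-empty interior.

\begin{definition}[OCRS]
Given $x\in\cP$, each day $i$ is \emph{active} independently with probability
$x_i$, and this is revealed when the day arrives. An OCRS irrevocably accepts
or rejects each active day on arrival, keeping the accepted set independent.
\end{definition}

\section{Submodular Prophet Inequality Problem}\label{sec:spi}

For $e\in\cU_i$ let $p_e=\Pr[X_i=e]>0$. The prophet's value is
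\[
  \opt=\E\Big[\max_{I\in\cI}f(\{X_i:i\in I\})\Big].
\]

\subsection{An upper bound on the prophet's value}\label{sec:relax}

We use the relaxation of \cite{RS,CL}. For $x\in\R^{\cU}$, let
$\bar x\in\R^n$ have coordinates $\bar x_i=x(\cU_i)$. Put
\[
  \cQ=\{x\in\R^{\cU}: 0\le x\le p,\ \bar x\in\cP\},
  \qquad \rel=\max_{x\in\cQ}f^+(x).
\]
The polytope $\cQ$ is downward-closed.

\begin{claim}\label{clm:relax}
$\rel\ge\opt$.
\end{claim}
\begin{proof}
The prophet's set consists of realized elements on an independent set of days.
Its marginal vector $x$ therefore lies in $\cQ$, and $f^+(x)\ge\opt$.
\end{proof}

\subsection{Fractional solution and correlation gap}

Given $x\in\cQ$, the rounding step will deliver $F(y)$ for any $y\le x/2$ that
we choose. The next two lemmas, proved in Appendix~\ref{app:gap}, supply this
choice.

\begin{lemma}\label{lem:gap}
Let $f$ be non-negative and submodular, $x\in[0,1]^{\cU}$ and $b\in(0,1]$. The
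point $y\le bx$ with $y_e=bx_e/(1+bx_e)$ satisfies
\[
  F(y)\ \ge\ \frac{4b}{(2+b)^2}\,f^+(x).
\]
If $f$ is monotone, then $F(y)\ge\frac{b}{1+b}f^+(x)$ and
$F(bx)\ge(1-e^{-b})f^+(x)$.
\end{lemma}

\begin{lemma}\label{lem:gapcut}
Let $\psi(t)=\min\{t/2,(1+t)/6\}$ and $y_e=\psi(x_e)$. If $f$ is the sum of a
monotone submodular function and a directed cut function, then
$F(y)\ge f^+(x)/3$. Every non-negative submodular $f$ of degree at most two
with $f(\emptyset)=0$ is such a sum.
\end{lemma}

\begin{remark}\label{rem:reduction}
In \cite{CL}, and through it in \cite{QS}, the factor $1-e^{-b}$ is used for
non-monotone functions as well. It is derived by splitting each element $e$
into copies $e_1,e_2,\dots$ of small probability, any number of which count as
$e$. The resulting function $g$ is not submodular if some $f(e\mid S)$ is
negative, since then $g(e_2\mid S)<0=g(e_2\mid S+e_1)$. The factor itself also
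fails. For the cut function of one undirected edge and $x=(1/2,1/2)$, we have
$f^+(x)=1$ and $\max_{y\le x}F(y)=1/2$. Using $be^{-b}$ in its place repairs
this step with somewhat smaller constants. We do not use the reduction.
\end{remark}

\section{Rounding the fractional solution}\label{sec:rounding}

In the first two subsections we work only with days, and $x$ is a point of
$\cP$. The third subsection returns to elements.

\subsection{A random independent set}\label{sec:B}

Suppose first that $x$ is in the interior of $\cP$. For $\xi\in\R^n$ define
\[
  h(\xi)=\max_{I\in\cI}\xi(I)-\ip{\xi}{x}.
\]
If $\cP$ contains a ball of radius $\delta$ around $x$, then
$h(\xi)\ge\delta\|\xi\|_2$. Hence $e^{-h}$ is integrable. Draw $\xi$ with
density proportional to $e^{-h}$, and let $B=B(\xi)$ be the independent set of
maximum weight. Almost surely the weights are distinct and non-zero, and $B$ is
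unique.

Fix a day $i$. Let $K$ and $L$ be the maximum-weight independent sets of the
contraction $\cM/i$ and the deletion $\cM\setminus i$, respectively. Both
depend only on the vector $\xi_{-i}$ of the other weights.

\begin{lemma}\label{lem:local}
We have $K\subseteq L$ and $|L\setminus K|\le1$. Conditioned on $\xi_{-i}$, the
set $B$ equals $K+i$ with probability $x_i$ and equals $L$ otherwise.
\end{lemma}
\begin{proof}
Let $W$ be the set of days other than $i$ with positive weight. By the greedy
algorithm, a day $j\in W$ is in $L$ exactly when the heavier days of $W$ do not
span it. It is in $K$ exactly when those days together with $i$ do not span it.
Thus $K\subseteq L$. With $r$ the rank function, $|L|=r(W)$ and
$|K|=r(W+i)-1\ge|L|-1$.

Let $\tau=\xi(L)-\xi(K)$. Then $B=K+i$ if $\xi_i>\tau$, and $B=L$ if
$\xi_i<\tau$. Up to a term that depends only on $\xi_{-i}$,
\[
  h(\xi)=\max\{\xi_i-\tau,0\}-x_i(\xi_i-\tau).
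\]
The integrals of $e^{-h}$ over $\xi_i>\tau$ and $\xi_i<\tau$ are therefore
proportional to $1/(1-x_i)$ and $1/x_i$, that is, to $x_i$ and $1-x_i$.
\end{proof}

\begin{lemma}\label{lem:dominance}
For every submodular $g:2^{[n]}\to\R$ and $\theta\in[0,1]$, we have
$\E[g(B(\theta))]\ge G(\theta x)$.
\end{lemma}
\begin{proof}
The function $S\mapsto\E[g(S(\theta))]$ is submodular, and its multilinear
extension at $x$ is $G(\theta x)$. So it suffices to treat $\theta=1$.

Let $R\sim x$ be independent of $\xi$, and put
$Z_i=(B\cap[i])\cup(R\setminus[i])$. Then $Z_0=R$ and $Z_n=B$. Fix $i$,
condition on $\xi_{-i}$ and on $R\setminus[i]$, and set
\[
  \Delta(S)=g\big(i\mid (S\cap[i-1])\cup(R\setminus[i])\big).
\]
We have $g(Z_i)-g(Z_{i-1})=(\one[i\in B]-\one[i\in R])\,\Delta(B)$. By
Lemma~\ref{lem:local}, the conditional expectation of this difference is
\[
  x_i(1-x_i)\big(\Delta(K)-\Delta(L)\big),
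\]
which is non-negative because $K\subseteq L$. Summing over $i$ proves the
lemma.
\end{proof}

\begin{lemma}\label{lem:ratio}
For every $\theta\in(0,1)$, every day $i$ and every $T\subseteq[n]-i$,
\[
  \Pr[B(\theta)=T+i]\ \le\ \frac{\theta}{1-\theta}\,x_i\,\Pr[B(\theta)=T].
\]
\end{lemma}
\begin{proof}
Condition on $\xi_{-i}$. If $T\not\subseteq K$, the left side is zero.
Otherwise let $q=\theta^{|T|}(1-\theta)^{|K|-|T|}$. The left side is
$x_i\theta q$. Each of the two possible values of $B$ consists of $K$ and at
most one more day, so $\Pr[B(\theta)=T]\ge(1-\theta)q$.
\end{proof}

If $x$ is on the boundary of $\cP$, approach it by interior points and pass to
a subsequence along which the distributions of $B$ converge.
Lemmas~\ref{lem:dominance} and~\ref{lem:ratio} are closed conditions, so they
hold for the limit, which we take as the distribution of $B$.

\subsection{The online algorithm}

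Let $A^*=B(1/2)$. Algorithm~\ref{alg:round} generates a set with this
distribution one day at a time.

\begin{algorithm}[ht]
\DontPrintSemicolon
$A\gets\emptyset$; $D\gets\emptyset$\;
\ForEach{arriving day $i$}{
  $q\gets\Pr[\,i\in A^*\mid A^*\cap D=A\,]$\;
  \lIf{$i$ is active}{add $i$ to $A$ with probability $q/x_i$}
  $D\gets D+i$\;
}
\Return $A$\;
\caption{Online rounding for a matroid}\label{alg:round}
\end{algorithm}

\begin{lemma}\label{lem:alg}
Algorithm~\ref{alg:round} is well defined. Against every adaptive adversary,
its output has the distribution of $A^*$.
\end{lemma}
\begin{proof}
Suppose that $\Pr[A^*\cap D=A]>0$, as is true initially. Sum
Lemma~\ref{lem:ratio} with $\theta=1/2$ over all $T\subseteq[n]-i$ such that
$T\cap D=A$. This gives $q\le x_i(1-q)\le x_i$, so the step is valid. Whether
$i$ is active is independent of the history, including the adversary's choice
of $i$. Hence $i$ is accepted with conditional probability exactly $q$, and the
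new conditioning event again has positive probability.

For a fixed set $S$, the quantity $\Pr[A^*=S\mid A^*\cap D=A]$, evaluated at
the algorithm's current $D$ and $A$, is therefore a martingale. It starts at
$\Pr[A^*=S]$ and ends at $\one[A=S]$.
\end{proof}

In particular, the output is independent. Lemmas~\ref{lem:dominance}
and~\ref{lem:alg} prove the first part of Theorem~\ref{thm:ocrs}. The second
part is proved in Appendix~\ref{app:sps}.

\subsection{From days to elements}

\begin{lemma}\label{lem:elements}
For every $z\in\cQ$ there is an online algorithm for the SPI problem with
expected reward at least $F(z/2)$.
\end{lemma}
\begin{proof}
When $X_i=e$ is revealed, declare day $i$ active with probability $z_e/p_e$.
Day $i$ is then active with probability $\bar z_i$. Run
Algorithm~\ref{alg:round} for $\bar z\in\cP$, and take the realized element on
each accepted day.

The input can equivalently be generated as follows. For each day, draw in
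advance the element $Y_i$ that it shows if active and the element that it shows
if inactive. Then draw the activity bits independently of these elements. Here
$\Pr[Y_i=e]=z_e/\bar z_i$; days with $\bar z_i=0$ can be ignored. Conditioned on
all the elements drawn in advance, Lemma~\ref{lem:alg} still applies, and
$I\mapsto f(\{Y_i:i\in I\})$ is submodular. By Lemma~\ref{lem:dominance}, the
expected reward is at least $\E[f(Z)]$, where $Z=\{Y_i:i\in R\}$ and
$R\sim\bar z/2$.

The sets $Z\cap\cU_i$ are independent, have size at most one, and have
marginals $z/2$. Every submodular $g$ on $\cU_i$ satisfies
$g(S)\le g(\emptyset)+\sum_{e\in S}g(e\mid\emptyset)$, with equality if
$|S|\le1$. So replacing $Z\cap\cU_i$ by a product sample with the same
marginals cannot increase $\E[f(Z)]$. Doing this for each day in turn gives
$\E[f(Z)]\ge F(z/2)$.
\end{proof}

We can now prove the algorithmic halves of Theorems~\ref{thm:main}
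and~\ref{thm:cut}.

\begin{theorem}\label{thm:lower}
For every matroid there is an online algorithm with expected reward at least
$\frac{8}{25}\rel\ge\frac{8}{25}\opt$. The factor improves to $1/3$ for the sum
of a monotone submodular function and a directed cut function, and to
$1-e^{-1/2}$ for a monotone submodular function.
\end{theorem}
\begin{proof}
Choose $x\in\cQ$ with $f^+(x)=\rel$. Lemma~\ref{lem:gap} with $b=1/2$, or
Lemma~\ref{lem:gapcut}, gives a point $y\le x/2$ such that $F(y)$ is at least
the stated fraction of $\rel$. Apply Lemma~\ref{lem:elements} to $z=2y\in\cQ$,
and then Claim~\ref{clm:relax}.
\end{proof}

\section{Upper bounds on the competitive ratio}\label{sec:upper}

In this section the order is fixed and known. A \emph{null} element is one that
does not affect the objective.

\subsection{Directed cut functions}

Let $d$ be a large integer. The first $d^2$ days are deterministic and
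unconstrained, and their elements form a set $H$. Two further days follow, of
which at most one may be accepted.
\begin{itemize}
\item The \emph{sure} day shows an element $\alpha_J$, where $J$ is a uniformly
random $d$-subset of $H$.
\item Then the \emph{rare} day shows a null element with probability $1-1/d$.
Otherwise it shows an element $\beta_J$, for a fresh uniformly random
$d$-subset $J$ of $H$.
\end{itemize}
Write $\eta(S)=|H\setminus S|/|H|$ and define
\[
  f_0(S)=1-\eta(S)+\sum_{\alpha_J\in S}\frac{|J\setminus S|}{d}
  +\sum_{\beta_J\in S}|J\setminus S|.
\]
This is a non-negative additive function plus a directed cut function, and it
has degree two.

\begin{lemma}\label{lem:third}
On this instance $\opt\ge3-2/d$, while every online algorithm has expected
reward at most $1+1/(2\sqrt d)$.
\end{lemma}
\begin{proof}
The prophet takes the rare day if it is non-null and the sure day otherwise,
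together with $H\setminus J$ for the corresponding set $J$. The three terms of
$f_0$ have expectations $1-1/d$, $1-1/d$ and $1$.

Condition on an algorithm's decisions on $H$, and let $\eta$ be the rejected
fraction. The sure day is worth $V=|J\setminus S|/d$, which has mean $\eta$ and
variance at most $1/(4d)$. Waiting for the rare day is worth at most $\eta$ in
expectation, independently of $V$. The expected reward is thus at most
\[
  1-\eta+\E[\max\{V,\eta\}]\le1+\E|V-\eta|\le1+\frac{1}{2\sqrt d}.\qedhere
\]
\end{proof}

Letting $d\to\infty$ completes the proof of Theorem~\ref{thm:cut}.

\subsection{General non-negative submodular functions}\label{sec:strict}

To go below $1/3$ we attach a grid in which the prophet can find a complete row
and an online algorithm cannot, as in \cite{BIK}. For a subset $S$ of the grid
$[\ell]\times[k]$, let $S_r$ be its part in row $r$ and define
\begin{equation}\label{eq:rows}
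  g(S)=1-\prod_{r=1}^{\ell}\Big(1-\frac{|S_r|}{k}\Big).
\end{equation}
This is a coverage function: $(r,j)$ covers the points of $[k]^\ell$ whose
$r$th coordinate is $j$. A full row has value $1$, and $s$ elements from
distinct rows have value $1-(1-1/k)^s$. Let $\pi(S)$ be the number of pairs in
$S$ that lie in different rows. Both $g$ and $\pi$ ignore elements outside the
grid.

Fix $k=100$ and $q=10^{-6}$, and choose $\ell$ so that
$(1-q^k)^\ell\le0.01$. Put $C=\binom{k\ell}{2}$. After the days of the previous
instance, append $k$ \emph{columns}, one after another. Column $j$ has $\ell$
days, the $r$th of which shows $(r,j)$ with probability $q$ and a null element
otherwise. These are followed by an independent copy of the rare day, with
elements $\beta^j_J$. At most one day of each column may be accepted. The
objective is $f=Cf_0+f_1$, where
\[
  f_1(S)=g(S)+(1-\eta(S))\Big(\frac23-\pi(S)\Big)
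  +\frac1{2k}\sum_{j=1}^k\sum_{\beta^j_J\in S}|J\setminus S|.
\]
The term $(1-\eta)\pi$ is a polynomial with non-negative coefficients in the
indicator variables of $S$. It is therefore supermodular, and $f$ is
submodular. Since $\pi\le C$ and $f_0\ge1-\eta$, the function $f$ is
non-negative.

\begin{lemma}\label{lem:strict}
For all sufficiently large $d$ we have $\opt\ge3C+2.15$, while every online
algorithm has expected reward at most $C+0.7$.
\end{lemma}
\begin{proof}
With probability at least $0.99$, some row is fully realized. The prophet
treats the sure and rare days as before. In each column it takes the rare day
if that is non-null, and otherwise the element of one fixed full row, if there
is one. It takes all of $H$ except the at most $(k+1)d$ elements in the sets
$J$ of its choices. Then $\pi=0$. As $d\to\infty$, its expected reward is at
least $3C+0.99+\frac23+\frac12-o(1)$.

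For an online algorithm, the proof of Lemma~\ref{lem:third} bounds the
expectation of $Cf_0$ by $C+o(1)$. To bound $f_1$, condition on the decisions
on $H$, which fix $\eta$. Let $s$ be the number of grid elements accepted, and
put $\gamma(s)=1-(1-1/k)^s$.

Before a column arrives, the algorithm has used at most $k$ rows. Each of them
is realized in that column with probability $q$. So, except with probability
$k^2q=0.01$, all accepted grid elements lie in distinct rows. In that case
$g=\gamma(s)$ and $g-\pi\le1/k$, which gives
\[
  g-(1-\eta)\pi=\eta g+(1-\eta)(g-\pi)\le\eta\,\gamma(s)+\frac{1-\eta}{k}.
\]
In the exceptional case, the left side is at most $1$. Each of the $k-s$
columns with no accepted grid element gains at most $\eta/(2k)$ in expectation
from its rare day. Hence
\[
  \E[f_1]\le(1-\eta)\Big(\frac23+\frac1k\Big)
  +\eta\max_{0\le s\le k}\Big\{\gamma(s)+\frac{1-s/k}{2}\Big\}+0.01.
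\]
We have $(1-1/k)^s\ge e^{-s/(k-1)}\ge e^{-s/k}-1/(k-1)$. So the maximum is at
most
\[
  \max_{t}\Big\{1-e^{-t}+\frac{1-t}{2}\Big\}+\frac1{99}
  =1-\frac{\ln2}{2}+\frac1{99}<\frac23 .
\]
Thus $\E[f_1]\le\frac23+0.02<0.69$.
\end{proof}

Since $(C+0.7)/(3C+2.15)<1/3$, this completes the proof of
Theorem~\ref{thm:main}. The margin is extremely small, but it shows that
Theorem~\ref{thm:cut} does not extend to all submodular functions.

\section{Conclusion}\label{sec:conclusion}

For every matroid, online rounding can be made at least as good as independent
sampling at the optimal selection probabilities. This places the optimal ratio
of the SPI problem in $[8/25,1/3)$, and at exactly $1/3$ when the
non-monotonicity comes from a directed cut.

We have not determined the exact constant for general functions. Any
improvement of Lemma~\ref{lem:gap} at $b=1/2$, for instance by the methods of
\cite{AD}, would carry over to the prophet inequality unchanged. It is also
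open how much of our guarantee survives against the almighty adversary, and
whether Theorem~\ref{thm:ocrs} has an analogue for intersections of matroids.

\appendix

\section{Correlation Gap for Non-Negative Submodular Functions}\label{app:gap}

\subsection{Proof of Lemma~\ref{lem:gap}}

Let $u_e=x_e(1-x_e)$. Number the elements $1,\dots,m$ so that
$u_1\le\dots\le u_m\le1/4$, and put $u_0=0$. For $S\subseteq\cU$ and
$0\le e\le m$, consider the point that agrees with $y$ on coordinates
$1,\dots,e$ and with $\one_S$ on the others. Let $F_e(S)$ be the value of $F$
at this point. For $e\ge1$, let $\Delta_e(S)$ be the value of $\partial_eF$
there. Then $F_0(S)=f(S)$ and $F_m(S)=F(y)$, and by multilinearity
\begin{equation}\label{eq:step}
  F_e(S)-F_{e-1}(S)=(y_e-\one[e\in S])\,\Delta_e(S).
\end{equation}
Set $a_e=\Delta_e(\emptyset)$ and $c_e=\Delta_e(\cU)$. Submodularity gives
$a_e\ge\Delta_e(S)\ge c_e$. Define
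\begin{equation}\label{eq:w}
  w_e=w_e(x)=(1-y_e)a_e+y_ec_e .
\end{equation}

Fix $O\subseteq\cU$. For $S=O$, the right side of \eqref{eq:step} is at least
$y_ec_e$ if $e\notin O$, and at least $-(1-y_e)a_e$ if $e\in O$. In both cases
it is at least $y_ec_e-\one[e\in O]\,w_e$. The identity $y_e=bx_e(1-y_e)$ gives
\[
  y_ec_e-x_ew_e=-\frac1b\,y_ea_e+b\,u_e(1-y_e)c_e .
\]
Summing over $e$, we obtain
\begin{equation}\label{eq:sum}
  F(y)-f(O)\ \ge\ \ip{w}{x-\one_O}-\frac1b\sum_ey_ea_e
  +b\sum_eu_e(1-y_e)c_e .
\end{equation}

By \eqref{eq:step} with $S=\emptyset$, the first sum equals $F(y)$. For the
second, use \eqref{eq:step} with $S=\cU$, summation by parts, and the
non-negativity of $F$:
\[
  \sum_eu_e(1-y_e)c_e
  =\sum_eu_e\big(F_{e-1}(\cU)-F_e(\cU)\big)
  =\sum_e(u_e-u_{e-1})F_{e-1}(\cU)-u_mF(y)\ \ge\ -\frac{F(y)}4 .
\]
Substitute these into \eqref{eq:sum}. Then average over a random set $O$ that
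attains $f^+(x')$, for an arbitrary $x'\in[0,1]^{\cU}$. This yields
\begin{equation}\label{eq:cert}
  \Big(1+\frac1b+\frac b4\Big)F(y)\ \ge\ f^+(x')+\ip{w(x)}{x-x'} .
\end{equation}
Taking $x'=x$ proves the first assertion.

If $f$ is monotone, then $c_e\ge0$. The last sum in \eqref{eq:sum} can be
dropped, which gives the factor $b/(1+b)$. The final assertion is the standard
continuous greedy bound. For monotone $f$ and $t\in[0,1]$,
\[
  \frac{d}{dt}F(tx)\ \ge\ \E_{R\sim tx}\Big[\sum_ex_ef(e\mid R)\Big]
  \ \ge\ f^+(x)-F(tx),
\]
and integrating gives $F(bx)\ge(1-e^{-b})f^+(x)$. \qed

\subsection{Proof of Lemma~\ref{lem:gapcut}}

The multilinear extension is additive in $f$ and the concave closure is
subadditive in $f$, so we may treat each summand separately.

For the monotone summand, note that $\psi(t)\ge t/(2+t)$ on $[0,1]$, because
$(1+t)(2+t)-6t=(1-t)(2-t)\ge0$. Lemma~\ref{lem:gap} with $b=1/2$ then gives the
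factor $1/3$.

An arc $(e,e')$ of unit weight has multilinear value
$\psi(x_e)(1-\psi(x_{e'}))$. Its concave closure is at most
$v=\min\{x_e,1-x_{e'}\}$. Since $\psi$ is non-decreasing, it suffices to show
that $\psi(v)(1-\psi(1-v))\ge v/3$. If $v\le1/2$, this follows from
$\psi(v)=v/2$ and $\psi\le1/3$. If $v\ge1/2$, the product equals
$(1+v)^2/12\ge v/3$.

Finally, suppose that
$f(S)=\sum_{e\in S}f(e)-\sum_{\{e,e'\}\subseteq S}c_{ee'}$ is non-negative and
submodular, so that $c\ge0$. We want to divide each $c_{ee'}$ between $e$ and
$e'$, giving each element $e$ at most $f(e)$ in total. Non-negativity of $f$ is
exactly Hall's condition for this transportation problem. Hence
$c_{ee'}=w_{ee'}+w_{e'e}$ for some $w\ge0$ with $\sum_{e'}w_{ee'}\le f(e)$. It
follows that
\[
  f(S)=\sum_{e\in S}\Big(f(e)-\sum_{e'}w_{ee'}\Big)
  +\sum_{e\in S,\,e'\notin S}w_{ee'},
\]
which has the required form. \qed

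\section{A Polynomial-Time Implementation}\label{app:efficient}

We assume a value oracle for $f$ and an independence oracle for $\cM$. Real
arithmetic and sampling from explicit one-dimensional distributions are treated
as exact.

\begin{theorem}\label{thm:efficient}
Let $\eps\in(0,1/4)$. There is a randomized algorithm, with running time
polynomial in the input size and $1/\eps$, that is $(8/25-2\eps)$-competitive
for every arrival order fixed in advance. It need not know the order.
\end{theorem}

\begin{proof}
Let $m=|\cU|$ and $\sigma=\max_ep_ef(e)\le\opt$. Put
\[
  \cQ_\eps=(1-\eps)\cQ+\frac{\eps}{2n}\,p\ \subseteq\ \cQ .
\]
By concavity of $f^+$, some $x^*\in\cQ_\eps$ has $f^+(x^*)\ge(1-\eps)\opt$.
Every $x\in\cQ_\eps$ has $x_e\le1-\eps/2$ for all $e$. We use
Appendix~\ref{app:gap} with $b=1/2$.

\emph{Estimating $w$.}
To estimate $F(v)$, sort the elements by increasing singleton value, draw
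$R\sim v$, and return $\sum_jv_jf(j\mid R_{<j})$. Here $R_{<j}$ is the part of
$R$ preceding $j$ in this order. The estimate is unbiased. By non-negativity
and subadditivity, $|f(j\mid R_{<j})|\le mf(j)$, so its absolute value is at
most $m\sum_jv_jf(j)$.

Return to the numbering of Appendix~\ref{app:gap}. The derivative $a_e$ is a
difference of two values $F(v)$ with $v_j\le p_j$ for all $j\ne e$. For these
points $p_e\sum_jv_jf(j)\le m\sigma$. The derivative $c_e$ is a difference of
two values $F(v)$ with $v_j\le p_j$ for $j<e$. For $j\ge e$ we have
\[
  y_e\le x_e\le2u_e/\eps\le2u_j/\eps\le2p_j/\eps ,
\]
so these points satisfy $y_e\sum_jv_jf(j)\le2m\sigma/\eps$. By \eqref{eq:w}, we
obtain an unbiased estimate of $p_ew_e(x)$ whose absolute value is at most
$6m^2\sigma/\eps$.

\emph{Computing the fractional solution.}
On a convex set of diameter $D_1$, with adaptively chosen linear rewards of
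norm at most $D_2$, projected online gradient ascent has average regret
$O(D_1D_2/\sqrt T)$ after $T$ steps \cite{Zinkevich}. Run it on $\cQ_\eps$ in
the coordinates $x_e/p_e\in[0,1]$, with the estimates above as rewards.
Projections take polynomial time because $\cQ$ has a polynomial-time separation
oracle. For some $T=O(m^6/\eps^4)$, the iterates satisfy
\[
  \frac1T\sum_{t=1}^T\E\ip{w(x^t)}{x^*-x^t}\le\eps\sigma .
\]
Let $x$ be a uniformly random iterate, and put $z_e=2x_e/(2+x_e)$. By
\eqref{eq:cert},
\[
  \E[F(z/2)]\ge\frac8{25}(1-2\eps)\opt .
\]

\emph{Sampling the weights.}
Define $h$ as in Section~\ref{sec:B} for the point $\bar z$. Since
$\frac23x\le z\le x$, we have $\bar z_i\ge\eps/(3n)$ and
$\bar z+\frac{\eps}{2n}\one\in\cP$. So $\cP$ contains the cube of half-width
$\eps/(3n)$ around $\bar z$, and
\[
  \frac{\eps}{3n}\|\xi\|_1\le h(\xi)\le\|\xi\|_1 .
\]
The greedy algorithm evaluates $h$. Thus the convex body $\{h\le1\}$ has a
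membership oracle and lies between two concentric balls whose radii have
polynomial ratio. Such a body can be sampled within total variation distance
$\eps$ of uniform in polynomial time \cite{LV}. A uniform point multiplied by
an independent $\mathrm{Gamma}(n+1,1)$ variable has density proportional to
$\int_{h(\xi)}^\infty e^{-r}\,dr=e^{-h(\xi)}$, as in \cite{HT}.

\emph{Processing arrivals.}
Maintain a state $(\xi,A)$, where initially $A$ is a random half of $B(\xi)$.
With exact sampling, the state has density proportional to
\begin{equation}\label{eq:state}
  e^{-h(\xi)}\,2^{-|B(\xi)|}\,\one[A\subseteq B(\xi)] .
\end{equation}
When day $i$ arrives, resample the pair $(\xi_i,\one[i\in A])$ from its
conditional distribution under \eqref{eq:state}, given $\xi_{-i}$ and $A-i$. By
Lemma~\ref{lem:local}, the conditional probability of $i\in A$ is
\[
  q=\begin{cases}
    0 & \text{if } A-i\not\subseteq K,\\
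    \bar z_i/(1+\bar z_i) & \text{if } A-i\subseteq K\ne L,\\
    \bar z_i/2 & \text{if } A-i\subseteq K=L.
  \end{cases}
\]
As $q\le\bar z_i$, we can draw this bit by accepting $i$ with probability
$q/\bar z_i$ if it is active and rejecting it otherwise. We then draw $\xi_i$
from its conditional distribution, a mixture of at most two one-sided
exponentials.

Each step preserves the distribution \eqref{eq:state} and leaves $A-i$
unchanged. The accepted days always lie in the independent set $B(\xi)$, and at
the end they form exactly $A$. So the output is distributed as $B(1/2)$, and
the proof of Lemma~\ref{lem:elements} gives expected reward at least $F(z/2)$.
From any initial state the output is feasible, so its expected value lies in
$[0,\opt]$. The error in the initial sample therefore costs at most
$\eps\,\opt$. The resulting ratio is
$\frac8{25}(1-2\eps)-\eps\ge\frac8{25}-2\eps$.
\end{proof}

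\section{Submodular Prophet Secretary}\label{app:sps}

We first prove the second part of Theorem~\ref{thm:ocrs}. By
Lemma~\ref{lem:dominance}, it follows from the next lemma.

\begin{lemma}\label{lem:random}
In uniformly random order, there is a scheme whose output is distributed as
$B(1-1/e)$.
\end{lemma}
\begin{proof}
Let $\mu_t$ be the distribution of $B(1-e^{-t})$, so that
\[
  \mu_t(T)=\E\big[\one[T\subseteq B]\,(1-e^{-t})^{|T|}e^{-t(|B|-|T|)}\big].
\]
For $t>0$, its support is a fixed downward-closed family of independent sets.
For $T$ in this family and $i\notin T$, set
\[
  \lambda_i(t,T)=\frac{\mu_t(T+i)}{(e^t-1)\,\mu_t(T)} .
\]
Lemma~\ref{lem:ratio} gives $\lambda_i(t,T)\le x_i$. Differentiating $\mu_t$
gives
\begin{align*}
  \frac{d}{dt}\mu_t(T)
  &=\frac{|T|\,\mu_t(T)-\sum_{i\notin T}\mu_t(T+i)}{e^t-1}\\
  &=\sum_{i\in T}\lambda_i(t,T-i)\,\mu_t(T-i)
    -\sum_{i\notin T}\lambda_i(t,T)\,\mu_t(T).
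\end{align*}
These are the forward equations of the Markov chain that starts at $\emptyset$
and adds $i$ to its state $T$ at rate $\lambda_i(t,T)$. The rates are bounded,
so the chain has distribution $\mu_t$ at time $t$.

It remains to simulate the chain up to time $1$. By drawing $n$ uniform numbers
and assigning them to the arrivals in increasing order, we may assume that the
days arrive at independent uniform times in $[0,1]$. Let $A_t$ be the set
accepted before time $t$, and let
$\Lambda_i(t)=\int_0^t\lambda_i(s,A_s)\,ds$. If $i$ arrives at time $t$ and is
active, accept it with probability
\[
  \lambda_i(t,A_t)\,e^{-\Lambda_i(t)}/x_i\ \le\ 1 .
\]

Fix a trajectory, consisting of a final set $S$ and acceptance times
$(t_i)_{i\in S}$. It determines all these probabilities. The scheme follows the
trajectory exactly when each $i\in S$ arrives at $t_i$ and is accepted, and
each $i\notin S$ is rejected, with the probabilities computed along the
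trajectory. These conditions involve independent randomness for different days.
A day $i\notin S$ is rejected with probability
$1-\int_0^1\lambda_i(t,A_t)e^{-\Lambda_i(t)}\,dt=e^{-\Lambda_i(1)}$. So the
trajectory has density
\[
  \prod_{i\in S}\lambda_i(t_i,A_{t_i})\,e^{-\Lambda_i(t_i)}
  \prod_{i\notin S}e^{-\Lambda_i(1)},
\]
which is also its density under the Markov chain.
\end{proof}

\begin{theorem}\label{thm:sps}
Let $b=1-1/e$. For every matroid, the SPS problem has an algorithm with
expected reward at least $\frac{4b}{(2+b)^2}\rel\ge0.364\,\rel$. For monotone
functions the factor improves to $1-e^{-b}>0.468$, and not even the prophet can
guarantee a larger fraction of $\rel$.
\end{theorem}
\begin{proof}
With Lemma~\ref{lem:random} in place of Lemma~\ref{lem:alg}, the proof of
Lemma~\ref{lem:elements} gives expected reward at least $F(bz)$ for every
$z\in\cQ$. Both guarantees follow from Lemma~\ref{lem:gap}.

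For tightness, take the function \eqref{eq:rows}. Give each grid element its
own day, on which it is realized with probability $1/\ell$, and allow one day
per column. A uniformly random row has its marginals in $\cQ$, so $\rel=1$.
With probability at least $1-k^2/\ell$, no two realized grid elements share a
row. The prophet then gets $1-(1-1/k)^s$, where $s$ is the number of columns
with a realized grid element. This expression is concave in $s$, and
$\E[s]=k(1-(1-1/\ell)^\ell)$. By Jensen's inequality, letting $\ell\to\infty$
and then $k\to\infty$ gives $\opt\le1-e^{-b}+o(1)$.
\end{proof}

\end{document}
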